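# The Amplified Effects of Unequal Manipulation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that never sees group membership can still treat groups differently if they pay different prices to alter their features. Hu, Immorlica and Vaughan identified this effect and computed it for thresholds and hyperplanes. We determine how large it can be. Suppose two groups have the same distribution over $d$ independent bounded features, and one of them manipulates at a discount $\varepsilon$. At fixed stakes, their acceptance rates differ by $O(\varepsilon)$ under hyperplanes, $O(\varepsilon d^{1/4})$ under additive scorecards, $O(\varepsilon d^{1/3})$ under monotone classifiers, and $O(\varepsilon d)$ under arbitrary classifiers. These exponents are exact: once the relevant bound exceeds a large constant, some classifier in the class admits nearly all of one group and nearly none of the other. A learner who cares only about accuracy and money can have reason to use this amplification. In an instance of the original subsidy game where every hyperplane incurs a constant penalty, the optimal learner pays a $(1+o(1))(\ln d)/d$ fraction of one group's costs and makes almost no errors.

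## 1 Introduction

Institutions that allocate loans, jobs and university places are often required to apply one rule to everyone. Applicants adapt to a published rule, however, and adaptation is not equally expensive for all of them. Two people with identical records can face the same standard and receive different decisions, because only one of them finds it worthwhile to make up the shortfall.

Hu, Immorlica and Vaughan [1] formalized this concern as a game between a learner and two groups of candidates. Under the thresholds and hyperplanes whose errors they compute, the affected candidates occupy a band whose width shrinks with the cost gap. This suggests that making costs nearly equal should make outcomes nearly equal.

Many decision rules are not hyperplanes. A lender may award points for each attribute and add them up. A university may offer many routes to admission, each with its own prerequisites. We therefore ask: *how small a difference in costs can a group-blind rule turn into a large difference in outcomes?*

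We answer this question, up to constant factors, for four classes of rules. Fix the value of acceptance and let the number of features $d$ grow. Hyperplanes cannot amplify a vanishing cost gap. Additive scorecards can almost completely separate two identically distributed groups at a gap of order $d^{-1/4}$. Monotone rules, under which improving a feature never hurts, can do so at order $d^{-1/3}$, and arbitrary rules at order $1/d$. No gap of smaller order suffices. The main technical contribution is the pair of bounds for scorecards and monotone rules, which limit how tightly the cost of gaining acceptance can concentrate across a population.

We then return to the equilibrium questions of [1]. Amplification lets a single classifier hold two groups to different standards, provided that the lower standard goes to the group with lower costs. A learner who may subsidize one group can create the necessary gap herself. We find her optimal subsidy and penalty, including the leading constant, in an instance where no hyperplane comes close.

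### 1.1 Related Work

The Stackelberg formulation of strategic classification is due to Brückner and Scheffer [2] and Hardt et al. [3]. Unequal costs were studied by Hu et al. [1], whose model we use, and by Milli et al. [4], who analyze the burden that thresholds impose under proportional costs. Keswani and Celis [5] bound gaps in that burden, and Braverman and Garg [6] study the effects of randomness and noise. Trachtenberg and Rosenfeld [7] examine the expressivity of non-linear classifiers under a common cost, and Geary et al. [8] address their use in practice. We know of no earlier determination of the largest disparity that non-linear classes can produce.

The closest sensitivity result is that of Rosenfeld and Rosenfeld [9]. They show that a slightly misestimated cost can ruin a linear classifier when the distribution is adversarial or some direction is very cheap. We keep densities bounded and costs fixed, so amplification must come from the classifier. Moon et al. [10] show that scarcity amplifies a difference between score distributions, whereas our groups have the same distribution. Screening by costly requirements goes back to Nichols and Zeckhauser [11], and Barocas and Selbst [12] discuss how neutral rules can mask discrimination.

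Mathematically, our upper bounds are reverse isoperimetric inequalities for neighborhoods of sets. For arbitrary sets, the relevant volume growth bound is due to Kneser [13] and Stachó [14]; see also Jog [15]. Our Proposition 1 is a coordinatewise version of it. Ball [16] and Nazarov [17] determined the order of the largest Gaussian surface area of a convex set. Our bounds for monotone sets and scorecards answer a question of the same kind and appear to be new.

We borrow several tools. The monotone construction adapts Talagrand's random DNF [18]. Claim 2 in the appendix is the standard argument bounding the total influence of a monotone function [19]. The unrestricted construction is a random covering in the manner of Rogers [20], analyzed by exponential tilting and the Berry–Esseen theorem as in [21].

## 2 Model Formalization

A candidate belongs to group $A$ or $B$ and has features $x\in[0,1]^d$. The learner publishes a classifier, which we identify with its acceptance region $F\subseteq[0,1]^d$. We take $F$ to be closed so that best responses exist. A member of group $m$ may move to any $y\ge x$ in the cube at cost $c_m(y)-c_m(x)$. Acceptance is worth $1$. She makes a cheapest move into $F$ if it costs at most $1$, and otherwise stays put.

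To isolate the role of costs, we give the groups the same feature distribution. The coordinates are independent, with a common density taking values in $[1/\kappa,\kappa]$. The case $\kappa=1$ is the uniform distribution. The letters $c$ and $C$, without subscripts, denote positive constants that depend only on $\kappa$ and may change from line to line.

Write $s(x)=\sum_i x_i$. Unless stated otherwise, costs are linear and proportional:
$$c_A(x)=\frac{s(x)}{R},\qquad c_B(x)=\frac{s(x)}{(1-\varepsilon)R},\qquad R>0,\quad 0<\varepsilon\le\tfrac12 .$$
We call $\varepsilon$ the *cost gap*. A group's *reach* is the total distance its members are willing to move, here $R$ for group $A$ and $(1-\varepsilon)R$ for group $B$.

**Definition 1 (Disparity).** The distance to acceptance is
$$T(x)=\min\{s(y)-s(x): y\in F,\ y\ge x\},$$
with $T(x)=\infty$ if no such $y$ exists. The *disparity* of $F$ is the difference between the groups' acceptance rates,
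$$D(F)=\Pr\big[(1-\varepsilon)R<T(x)\le R\big].$$

**Definition 2 (Classes of Classifiers).** A *hyperplane* accepts when $\sum_i w_iy_i\ge\theta$. A *scorecard* accepts when $\sum_i\phi_i(y_i)\ge\theta$, where each $\phi_i$ is nondecreasing and right-continuous. A classifier is *monotone* if $y\in F$ and $y'\ge y$ imply $y'\in F$.

#### Remark on disparity and errors

If the groups share a true labeling function, each $x$ counted by $D(F)$ gives either a false positive on $A$ or a false negative on $B$. These are the inequality-reinforcing errors of [1]. For a one-dimensional threshold $\sigma$, the disparity is the mass of the interval denoted there by $[\ell_A(\sigma),\ell_B(\sigma))$.

#### Remark on proportional costs

Raising group $B$'s costs can only lower its acceptance rate. Our upper bounds therefore hold whenever each move costs $B$ at most $1/(1-\varepsilon)$ times what it costs $A$. Our constructions work whenever each move costs $B$ at least that much.

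## 3 Disparity Analysis

We associate an amplification factor $\Lambda$ with each class.

| Class | Hyperplanes | Scorecards | Monotone | All classifiers |
|---|---|---|---|---|
| $\Lambda$ | $R^{1/2}$ | $(Rd)^{1/4}$ | $(Rd)^{1/3}$ | $d$ |

**Theorem 1 (Limits on Amplification).** *For all $d$, $R$ and $\varepsilon$, every classifier in each of the four classes satisfies $D(F)\le C\varepsilon\Lambda$.*

**Theorem 2 (Near-Total Exclusion).** *For every $\delta>0$ there is a $K=K(\delta,\kappa)$ such that the following holds for each of the four classes. If $R\le\sqrt d/K$ and $\varepsilon\Lambda\ge K$, then the class contains a classifier with $D(F)\ge1-\delta$.*

Such a classifier accepts at least a $1-\delta$ fraction of group $A$ and at most a $\delta$ fraction of group $B$. The critical cost gap is thus of order $1/\Lambda$. The condition on $R$ says that manipulation is small relative to the spread of the total $s(x)$. It holds for any fixed reach once $d$ is large.

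The rest of this section explains the two theorems. Complete proofs appear in the appendix.

### 3.1 Unrestricted Classifiers

With no restriction on the classifier, disadvantages can multiply across features. The following bound allows arbitrary linear costs.

**Proposition 1 (Ratio of Acceptance Rates).** *Let $c_m(x)=\sum_i c_{m,i}x_i$ with $0<c_{A,i}\le c_{B,i}$. Under every classifier, the acceptance rates $P_A$ and $P_B$ satisfy*
$$P_B\ \ge\ \Big(\prod_{i=1}^d\frac{c_{A,i}}{c_{B,i}}\Big)^{\kappa^2}P_A .$$

The product is the ratio of the volumes of the two groups' simplices of affordable moves. When $\kappa=1$ and all $c_{A,i}\ge1$, accepting only $(1,\dots,1)$ gives equality. That classifier admits almost nobody. To admit most of group $A$, the learner scatters accepted points at random, just densely enough that a typical member of $A$ can reach one.

**Proposition 2 (Scattered Targets).** *If $d\ge C$ and $R\le\sqrt d$, there is a finite acceptance region with*
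$$1-D(F)\le C(1+\varepsilon d)e^{-\varepsilon d}+e^{-\sqrt d}.$$

### 3.2 Monotone Classifiers

The classifier of Proposition 2 rejects records that are better in every respect than records it accepts. Forbidding this reduces amplification but does not remove it.

**Example 1.** Accept anyone with at least $k$ perfect scores. This is a scorecard, and a candidate responds by completing her $k$ best features. Her distance to acceptance has mean of order $k^2/d$ and standard deviation at most of order $k^{3/2}/d$. For a suitable $k$ of order $\sqrt{Rd}$, most candidates must therefore travel the same distance, close to $R$, up to a relative error of order $(Rd)^{-1/4}$. A larger cost gap than this separates the groups.

A monotone rule can do better by recognizing only certain combinations of perfect scores. We call each recognized combination a *track*.

**Proposition 3 (Random Tracks).** *Let $L$ be a positive integer, $n=\lfloor d/L\rfloor$ and $k=\lfloor(Rn)^{1/3}\rfloor$. If $k\ge\max\{2,4\kappa R\}$, there is a monotone classifier with*
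$$1-D(F)\le e^{-cL}+2Le^{-c\varepsilon k}.$$

To show that neither construction can be improved, we examine best responses one feature at a time. Let $F$ be monotone and nonempty. Then $T(x)=\min_{y\in F}\sum_i(y_i-x_i)^+$, so $T$ is nonincreasing and $1$-Lipschitz in each coordinate.

Let $y(x)$ be the lexicographically largest minimizer of $s(y)$ over $\{y\in F:y\ge x\}$, and put $z(x)=y(x)-x$. Moving partway to $y(x)$ shrinks this feasible set without removing $y(x)$, so the destination does not change. Hence, for $0\le a\le z_i(x)$,
$$T(x+ae_i)=T(x)-a,\qquad z_i(x+ae_i)=z_i(x)-a. \tag{1}$$

A *line in direction $i$* is obtained by fixing the other coordinates $x_{-i}$. Call it *$(t,\eta)$-active* if it contains a point with $T=t$ and $z_i\ge\eta$. Let $\pi_i(t,\eta)$ be the probability of this event over $x_{-i}$.

**Lemma 1 (Disparity from Active Lines).** *Every nonempty monotone $F$ satisfies*
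$$D(F)\le2\kappa\varepsilon\sup_{0<t\le R}\int_0^{\min\{t,1\}}\sum_i\pi_i(t,\eta)\,d\eta .$$

**Lemma 2 (Counting Active Lines).** *For $0<\eta\le\min\{t,1\}$, the sum $\sum_i\pi_i(t,\eta)$ is at most*

- *(a) $C\min\{\sqrt{d/\eta},\ t/\eta^2\}$ for a monotone classifier;*
- *(b) $C\min\{\sqrt{d/\eta},\ \sqrt t/\eta^{3/2}\}$ for a scorecard;*
- *(c) $C\sqrt{(1+t)/\eta}$ for a hyperplane with $w_1\ge\dots\ge w_d\ge0$.*

Part (a) combines two constraints. Short moves are limited because a monotone rule cannot be sensitive to many features at once. Long moves are limited because a candidate can afford only a few of them. The bounds meet at $\eta=t^{2/3}d^{-1/3}$, where a candidate alters about $(td)^{1/3}$ features. This is the track length in Proposition 3.

Part (b) uses the fact that a scorecard's points are interchangeable. If a candidate makes a long move in a feature that carries few points, then a perfect score in any of many other features would have saved her effort. The limit on sensitivity makes this event rare.

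## 4 Learner Equilibrium Strategies

We now ask when a learner would choose to amplify a cost gap. In this section features are uniform, and a member of group $m$ is qualified when
$$s(x)\ge\tau_m=d/2+a_m\sqrt{d/12},$$
where $a_A\ne a_B$ are fixed. The probability that $s(x)$ lies between the two thresholds tends to $\mu=|\Phi(a_A)-\Phi(a_B)|>0$, where $\Phi$ is the standard normal distribution function.

As in [1], the groups have population shares $p_A$ and $p_B$, and the learner pays $C_{FP}$ per false positive and $C_{FN}$ per false negative. These parameters are positive and fixed as $d\to\infty$. Constants in this section may depend on all fixed parameters.

### 4.1 Two Standards Under One Classifier

A classifier with large disparity acts as a test of group membership. The learner can attach a lower standard to that test.

**Lemma 3 (Implementing Two Standards).** *Suppose one group has reach $R$ and threshold $\tau$, and the other has reach $r=(1-\varepsilon)R$ and threshold $\tau'\ge\tau$, with $\tau'+r\le d$. If $D(F_0)\ge1-\delta$, then*
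$$F=\{y:s(y)\ge\tau'+r\}\ \cup\ \{y\in F_0:s(y)\ge\tau+r\}$$
*errs on each group with probability at most $\delta+C\varepsilon R/\sqrt d$. If $F_0$ is monotone, so is $F$.*

**Corollary 1 (Blindness Binds in One Direction).** *Let $R=1$, and consider either monotone classifiers or all classifiers.*

- *(a) If $a_A<a_B$, the optimal penalty tends to zero when $\varepsilon\Lambda\to\infty$, and stays bounded away from zero when $\varepsilon\Lambda\to0$.*
- *(b) If $a_B<a_A$, the optimal penalty stays bounded away from zero for every cost gap.*

Case (b) is the ordering assumed in [1], where the labels make allowance for group $B$'s disadvantage. Blindness prevents the learner from making that allowance. It does not prevent her from reproducing labels that are biased against group $B$.

### 4.2 Optimal Subsidy Plans

Under the proportional subsidy of [1], the learner chooses $\beta\in[0,1]$ along with $F$, and pays a $1-\beta$ fraction of each group $B$ candidate's manipulation cost. Her penalty gains the term
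$$\lambda(1-\beta)\,\mathbb E\big[c_B(y)-c_B(x)\big],$$
where the expectation is over group $B$ and $\lambda>0$ is fixed.

Consider the instance with $a_B<a_A$ and $c_A=c_B=s$. It meets the assumptions of [1], with their cost condition holding at equality. Any cost gap is then the learner's own creation. Group $A$ has reach $1$ and group $B$ has reach $1/\beta$, so Section 3 applies with the groups exchanged and $\varepsilon=1-\beta$.

**Theorem 3 (A Vanishing Subsidy Suffices).** *In this instance, the infimum of the learner's penalty over $(F,\beta)$ is*

- *(a) $\Theta(1)$ over hyperplanes;*
- *(b) $\Omega(d^{-1/3})$ and $O(d^{-1/3}\ln^{4/3}d)$ over monotone classifiers;*
- *(c) $(1+o(1))\,\lambda\mu\,(\ln d)/d$ over all classifiers.*

*Every sequence of strategies attaining the value in (c) has $1-\beta=(1+o(1))(\ln d)/d$.*

The subsidy in (c) is far too small to carry anyone from one threshold to the other. It adds about $(\ln d)/d$ to a candidate's reach, while the thresholds differ by order $\sqrt d$. Its function is to let the classifier recognize who received it.

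## 5 Discussion

How nearly equal costs must be for outcomes to be nearly equal depends on which rules the learner may use. At fixed stakes, a small cost gap is enough under hyperplanes. Under scorecards, monotone rules and unrestricted rules, the gap must be small relative to $d^{-1/4}$, $d^{-1/3}$ and $1/d$ respectively. Theorem 3 adds that blindness and targeted assistance should be assessed together, since a negligible amount of assistance can undo the constraint of blindness.

Our results have limits. Theorems 1 and 2 describe the worst classifier in a class, and not every learner would want to use it. Tightness is proved for reach up to a small multiple of $\sqrt d$, and the exponents $1/4$ and $1/3$ are established for independent features on a bounded range. A logarithmic gap remains in Theorem 3(b). Finally, Propositions 2 and 3 use very long lists of targets, through which candidates are assumed to search perfectly. Example 1 needs no such assumption. We leave open whether a monotone rule with easily computed best responses can beat its exponent.

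## A Appendix

### A.1 Proofs from Section 3.1

#### A.1.1 Proof of Proposition 1

We pass from $c_B$ to $c_A$ one coefficient at a time. It suffices to show that dividing one coefficient $c_i$ by $\gamma\ge1$ multiplies the acceptance rate by at most $\gamma^{\kappa^2}$.

Fix $x_{-i}$. The accepted values of $x_i$ form the compact set
$$Y=[0,1]\cap\bigcup_y\,[y_i-\ell_y,\ y_i],\qquad \ell_y=\frac{1-\sum_{j\ne i}c_j(y_j-x_j)}{c_i},$$
where the union is over $y\in F$ with $y_{-i}\ge x_{-i}$ and $\ell_y\ge0$. The change of coefficient replaces each $\ell_y$ by $\gamma\ell_y$.

An interval with $\ell_y=0$ or $y_i-\ell_y\le0$ gains no points of $[0,1]$. Any other interval lies in a connected component $[a,b]$ of $Y$ with $b-a\ge\ell_y>0$. After stretching, it lies in $[a-(\gamma-1)(b-a),\,b]$. Summing over the countably many components of positive length, the added set has length at most $(\gamma-1)|Y|$.

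The added probability is therefore at most $\kappa^2(\gamma-1)\Pr[x_i\in Y]$. Bernoulli's inequality gives $1+\kappa^2(\gamma-1)\le\gamma^{\kappa^2}$, and averaging over $x_{-i}$ finishes the proof. ∎

#### A.1.2 Proof of Proposition 2

Let $h=R/d$. Let $\nu$ be Lebesgue measure on $[0,1]$ plus an atom of mass $h$ at $1$, and define
$$Q_x(r)=\nu^{\otimes d}\{y\ge x: s(y)-s(x)\le r\}.$$
Put $b_i=(1-x_i)/h$. The measure $h^{-1}e^{-(y_i-x_i)/h}\,d\nu(y_i)$ on $[x_i,1]$ has total mass $(1-e^{-b_i})+e^{-b_i}=1$. Under it, $(y_i-x_i)/h$ has the law of $\xi_i=\min\{E_i,b_i\}$, where the $E_i$ are independent standard exponentials. With $S=\sum_i\xi_i$, it follows that
$$Q_x(r)=h^d\,\mathbb E\big[e^{S}\mathbf 1\{S\le r/h\}\big]. \tag{2}$$

We have $\mathbb ES=d-W(x)$, where $W(x)=\sum_ie^{-b_i}$. Call $x$ *typical* if $W(x)\le3\kappa\sqrt d$. For random $x$, the terms $e^{-b_i}$ are independent, lie in $[0,1]$, and have mean at most $\kappa h$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E_xe^{W}\le e^{2\kappa R}$. By Markov's inequality, $x$ is atypical with probability at most $e^{-\sqrt d}$.

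Fix a typical $x$. For large $d$, at most $eW(x)\le d/2$ indices have $b_i<1$. A $1$-Lipschitz map cannot increase variance, so every other index has $\operatorname{Var}\xi_i\ge\operatorname{Var}\min\{E_i,1\}>0$. Thus $cd\le\operatorname{Var}S\le d$.

The Berry–Esseen theorem bounds the difference between the distribution function of $S$ and that of the normal law with the same mean and variance by
$$C\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3\big/(\operatorname{Var}S)^{3/2}\le C/\sqrt d .$$
In particular, $S$ falls in any given unit interval with probability at most $C/\sqrt d$. Also, the normal density is at least $c/\sqrt d$ on $[d-\sqrt d,d]$. So for a sufficiently large constant $C_0$ and all large $d$, we have $\Pr[d-C_0\le S\le d]\ge1/\sqrt d$.

Set $M=h^de^d/\sqrt d$. Then (2) gives
$$Q_x(R)\ge e^{-C_0}M,\qquad Q_x((1-\varepsilon)R)\le CM\sum_{j\ge0}e^{-\varepsilon d-j}\le CMe^{-\varepsilon d}.$$

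Let $F$ be the set of points of a Poisson process with intensity $(\varepsilon d\,e^{C_0}/M)\,\nu^{\otimes d}$. It is almost surely finite. For typical $x$,
$$\Pr_F[T(x)>R]\le e^{-\varepsilon d},\qquad \Pr_F[T(x)\le(1-\varepsilon)R]\le C\varepsilon d\,e^{-\varepsilon d}.$$
Averaging over $x$ gives the claimed bound for $\mathbb E_F[1-D(F)]$, so some realization satisfies it. ∎

### A.2 Proofs from Section 3.2

Write $U_i=1-x_i$ and let $\rho$ be its density, taken to be zero outside $[0,1]$. Its mean satisfies $\bar u\ge1/(2\kappa)$. Let $S_j=U_1+\dots+U_j$ and $G_j(r)=\Pr[S_j\le r]$, with $S_0=0$.

#### A.2.1 Proof of Proposition 3

We first show that for $j\ge1$ and almost every $r>0$,
$$\frac{rG_j'(r)}{G_j(r)}\le\kappa^2j,\qquad\text{and}\qquad \frac{rG_j'(r)}{G_j(r)}\ge\frac{j}{2\kappa^2}\quad\text{if } r\le\frac j{4\kappa}. \tag{3}$$
By symmetry, $\mathbb E[S_j\mathbf 1\{S_j\le r\}]=j\,\mathbb E[U_j\mathbf 1\{S_j\le r\}]$. Differentiating in $r$ gives $rG_j'(r)=j\,\mathbb E[v\rho(v)]$, where $v=r-S_{j-1}$. Also $G_j(r)=\mathbb E\,G_1(v)$. For $v\in[0,1]$,
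$$\kappa^{-2}G_1(v)\le v\rho(v)\le\kappa^2G_1(v).$$
This proves the upper bound in (3), and shows that $rG_j'(r)\ge j\kappa^{-2}(G_j(r)-\Pr[v>1])$. The event $v>1$ is independent of $U_j$ and implies $S_j\le r$, so
$$\bar u\Pr[v>1]\le\mathbb E[U_j\mathbf 1\{S_j\le r\}]\le(r/j)\,G_j(r).$$
For $r\le j/(4\kappa)$ this gives $\Pr[v>1]\le G_j(r)/2$, which proves the lower bound.

Integrating (3) has two consequences. First, since $k\ge4\kappa R$,
$$G_k((1-\varepsilon)R)\le e^{-\varepsilon k/(2\kappa^2)}G_k(R). \tag{4}$$
Second, put $b=\kappa e^{\kappa^2}k/R$. For $1\le j\le k$,
$$G_j(R)\ge G_1\!\Big(\frac Rk\Big)G_{j-1}\!\Big(R-\frac Rk\Big)\ge\frac R{\kappa k}\Big(1-\frac1k\Big)^{\kappa^2(j-1)}G_{j-1}(R)\ge\frac{G_{j-1}(R)}b. \tag{5}$$

We now construct the classifier. Take $L$ disjoint blocks of $n$ features. Since $k^3\le Rn\le kn$, we have $k\le n$. Within each block, take $k$ disjoint lists of $\ell=\lfloor n/k\rfloor\ge n/(2k)$ features. A random track picks one feature uniformly from each list of its block.

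Draw $N=\lceil1/G_k(R)\rceil$ independent tracks in each block. Accept $y$ if all the features on some track equal $1$. This region is closed and monotone, and $T(x)$ is the least total of the $U_i$ along a track. The probabilities below are over both $x$ and the tracks.

Let $Z$ count the tracks in one block whose total is at most $R$. Then $\mathbb EZ=NG_k(R)\in[1,2]$. Two independently drawn tracks share $J\sim\mathrm{Bin}(k,1/\ell)$ features. If both totals are at most $R$, then so are the total of the first track and the total over the $k-J$ unshared features of the second. Given the tracks, these last two sums are independent. By (5), the probability that both tracks are counted is at most
$$G_k(R)\,\mathbb E\,G_{k-J}(R)\le G_k(R)^2\,\mathbb E\,b^J\le G_k(R)^2e^{bk/\ell}.$$
The exponent satisfies $bk/\ell\le2\kappa e^{\kappa^2}k^3/(Rn)\le C$. Thus $\mathbb EZ^2\le C$, and $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$.

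The blocks are independent, so $\Pr[T>R]\le e^{-cL}$. By (4) and a union bound, $\Pr[T\le(1-\varepsilon)R]\le2Le^{-c\varepsilon k}$. For some choice of tracks, the sum of these two probabilities over $x$ is at most its average. ∎

#### A.2.2 Proof of Lemma 1

Let $I=((1-\varepsilon)R,R]$. Fix $\eta>0$ and a line in direction $i$, and consider its points with $T\in I$ and $z_i\ge\eta$.

By (1) and monotonicity, each such point is the last point of the line at which $T$ takes that value, and the right derivative of $T$ there is $-1$. So the Lipschitz function $T$ is injective on this set and has derivative $-1$ almost everywhere on it. By change of variables, the set has the same length as its image. That image is the set of $t\in I$ for which the line is $(t,\eta)$-active. Averaging over lines,
$$\Pr[T\in I,\ z_i\ge\eta]\le\kappa\int_I\pi_i(t,\eta)\,dt.$$
Integrate over $\eta$ and sum over $i$. Since $\sum_iz_i=T$,
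$$\frac R2\,D(F)\le\mathbb E\big[T\,\mathbf 1\{T\in I\}\big]\le\kappa\int_I\int_0^\infty\sum_i\pi_i(t,\eta)\,d\eta\,dt.$$
Finally, $|I|=\varepsilon R$, and $\pi_i(t,\eta)=0$ for $\eta>\min\{t,1\}$. ∎

#### A.2.3 Proof of Lemma 2

Fix $t$ and $\eta$, and write $\pi_i=\pi_i(t,\eta)$. For $J\subseteq[d]$, let $\mathcal E_J$ be the event that $t-\eta/2\le T\le t$ and $z_i\ge\eta/2$ for some $i\in J$.

**Claim 1:** $\sum_{i\in J}\pi_i\le4\kappa t\eta^{-2}\Pr[\mathcal E_J]$.

*Proof.* By (1), an active line in direction $i$ contains a segment of length $\eta/2$ on which $t-\eta/2\le T\le t$ and $z_i\ge\eta/2$. These two conditions therefore hold together with probability at least $\pi_i\eta/(2\kappa)$. A point with $T\le t$ has at most $2t/\eta$ coordinates with $z_i\ge\eta/2$. Summing over $J$ gives $\frac{\eta}{2\kappa}\sum_{i\in J}\pi_i\le\frac{2t}\eta\Pr[\mathcal E_J]$. ∎

Let $\psi(x)=\min\{1,(t-T(x))^+/\eta\}$. This function is nondecreasing and $(1/\eta)$-Lipschitz in each coordinate. Call a line *pivotal* if $\psi$ rises by at least $1/4$ between its endpoints. Let $\omega_i$ be the probability that a line in direction $i$ is pivotal. By (1), $\psi$ rises from $0$ to $1$ along an active line, so $\pi_i\le\omega_i$.

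**Claim 2:** $\sum_{i\in J}\omega_i\le C\sqrt{|J|/\eta}$.

*Proof.* Put $h=\eta/16$ and
$$\chi_i=\frac{\mathbf 1\{x_i\ge1-h\}}{\Pr[x_i\ge1-h]}-\frac{\mathbf 1\{x_i\le h\}}{\Pr[x_i\le h]}.$$
These variables are independent, with mean zero and variance at most $2\kappa/h$. By monotonicity,
$$\mathbb E[\psi\chi_i\mid x_{-i}]\ge\psi(x_{-i},1-h)-\psi(x_{-i},h).$$
The right side is nonnegative, and on a pivotal line it is at least $1/4-2h/\eta=1/8$. Since $0\le\psi\le1$, the Cauchy–Schwarz inequality gives
$$\frac18\sum_{i\in J}\omega_i\le\mathbb E\Big[\psi\sum_{i\in J}\chi_i\Big]\le\sqrt{2\kappa|J|/h}.\qquad∎$$

**Part (a).** Apply both claims with $J=[d]$.

**Part (b).** In view of (a), we need only prove the bound $C\sqrt t/\eta^{3/2}$. Set $m=\lceil256\kappa t/\eta^2\rceil$. Since $t/\eta^2\ge1$, Claim 2 shows that any set of at most $m$ coordinates contributes at most $C\sqrt t/\eta^{3/2}$. We may therefore assume $m<d$.

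Let $b_j=\phi_j(1)-\phi_j(\eta/4)$. Let $M$ consist of $m$ coordinates with the largest values $b_j$, and write $\mathcal E=\mathcal E_{[d]\setminus M}$. By Claim 1, it suffices to prove that $\Pr[\mathcal E]\le C\sqrt{\eta/t}$.

Take $x\in\mathcal E$, its destination $y=y(x)$, and some $i\notin M$ with $z_i\ge\eta/2$. Suppose $j\in M$ has $x_j\le\eta/8$ and $z_j\le\eta/8$. We show that the line through $x$ in direction $j$ is pivotal.

Obtain $y'$ from $y$ by lowering coordinate $i$ by $\eta/4$ and raising coordinate $j$ to $1$. Since $y_i'\ge x_i+\eta/4\ge\eta/4$, the first change loses at most $b_i$ points. Since $y_j\le\eta/4$, the second gains at least $b_j\ge b_i$ points. Hence $y'\in F$. Moreover $y'\ge(x_{-j},1)$, so
$$T(x_{-j},1)\le T(x)-\eta/4.$$
On $\mathcal E$ we have $\psi(x)=(t-T(x))/\eta\le1/2$. It follows that
$$\psi(x_{-j},1)\ge\psi(x)+1/4\ge\psi(x_{-j},0)+1/4,$$
as required.

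It remains to count such coordinates $j$. Let $\alpha=\Pr[x_1\le\eta/8]\ge\eta/(8\kappa)$, and let $W$ count the $j\in M$ with $x_j\le\eta/8$. Then $W$ is binomial with mean $m\alpha\ge32t/\eta$. Chebyshev's inequality gives $\Pr[W<m\alpha/2]\le4/(m\alpha)$.

On $\mathcal E$, at most $8t/\eta\le m\alpha/4$ coordinates have $z_j>\eta/8$. So on $\mathcal E\cap\{W\ge m\alpha/2\}$, at least $m\alpha/4$ coordinates $j\in M$ have both $x_j\le\eta/8$ and a pivotal line. Whether that line is pivotal does not depend on $x_j$, so the expected number of such coordinates is $\alpha\sum_{j\in M}\omega_j$. Markov's inequality and Claim 2 now give
$$\Pr[\mathcal E]\le\frac4{m\alpha}+\frac4m\sum_{j\in M}\omega_j\le\frac\eta{8t}+\frac C{\sqrt{m\eta}}\le C\sqrt{\frac\eta t}.$$

**Part (c).** If $z_i>0$, then $y_j=1$ for all $j<i$. Otherwise a little movement could be transferred from $i$ to $j$. This would keep the cost unchanged, keep the point in $F$, and make it lexicographically larger.

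An active line in direction $i$ thus has $S_{i-1}\le t$. Let $m=\lceil4\kappa t\rceil$. For $i>m$ we have $t\le(i-1)/(4\kappa)$ and $\mathbb ES_{i-1}\ge(i-1)/(2\kappa)$. Hoeffding's inequality gives $\pi_i\le e^{-(i-1)/(8\kappa^2)}$, so these coordinates contribute at most $C$ in total. By Claim 2, the others contribute at most $C\sqrt{m/\eta}$. Both terms are at most $C\sqrt{(1+t)/\eta}$. ∎

#### A.2.4 Proof of Theorem 1

For arbitrary classifiers, Proposition 1 gives $D(F)\le1-(1-\varepsilon)^{\kappa^2d}\le\kappa^2\varepsilon d$.

For the other classes we may assume $F\ne\emptyset$ and insert Lemma 2 into Lemma 1. Splitting the integrals at $\eta=t^{2/3}d^{-1/3}$ and $\eta=\sqrt{t/d}$ respectively gives
$$\int_0^\infty\min\Big\{\sqrt{\frac d\eta},\frac t{\eta^2}\Big\}d\eta=3(td)^{1/3},\qquad \int_0^\infty\min\Big\{\sqrt{\frac d\eta},\frac{\sqrt t}{\eta^{3/2}}\Big\}d\eta=4(td)^{1/4}.$$
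This proves the bounds for monotone classifiers and scorecards.

Under a hyperplane, nobody alters a feature with negative weight. Condition on those features and sort the others by weight. Part (c) of Lemma 2 then bounds the integral by $C\sqrt{(1+t)\min\{t,1\}}\le C\sqrt{2t}$. ∎

#### A.2.5 Proof of Theorem 2

Take $K\ge2\kappa$, so that $R\le d/(2\kappa)$. Since $\varepsilon\le1/2$, the hypothesis implies $\Lambda\ge2K$. Put $t_0=(1-\varepsilon/2)R$. By Markov's inequality,
$$1-D(F)\le\frac{4\,\mathbb E(T-t_0)^2}{\varepsilon^2R^2}. \tag{6}$$

*Hyperplanes.* Let $k=\lfloor t_0/\bar u\rfloor\le2\kappa R\le d$, and accept when $\sum_{i\le k}y_i\ge k$. Then $T=S_k$. Since $R\ge1$, we have $\mathbb E(T-t_0)^2\le k+1\le CR$. By (6), $1-D(F)\le C/K^2$.

*Scorecards.* In Example 1, $T=\sum_{j\le k}U_{(j)}$, where $U_{(j)}$ is the $j$th smallest of the $U_i$. Write $U_{(j)}=G_1^{-1}(V_{(j)})$. Here $V_{(j)}$ is a uniform order statistic, with mean $j/(d+1)$ and variance at most $j/(d+1)^2$. The map $G_1^{-1}$ is $\kappa$-Lipschitz and satisfies $v/\kappa\le G_1^{-1}(v)\le\kappa v$. Hence
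$$\frac j{\kappa(d+1)}\le\mathbb EU_{(j)}\le\frac{\kappa j}{d+1},\qquad \sqrt{\operatorname{Var}T}\le\sum_{j\le k}\sqrt{\operatorname{Var}U_{(j)}}\le\frac{\kappa k^{3/2}}{d+1}.$$
Choose the least $k$ with $\mathbb ET\ge t_0$, which exists because $d\bar u\ge R$. Minimality gives $k(k-1)\le2\kappa(d+1)R$ and $\mathbb ET-t_0\le\kappa k/(d+1)$. Since $Rd\ge1$, we get $k\le C\sqrt{Rd}$ and
$$\mathbb E(T-t_0)^2\le Ck^3/d^2\le CR^2/\sqrt{Rd}.$$
By (6), $1-D(F)\le C/K^2$.

*Monotone classifiers.* In Proposition 3, fix $L$ so that $e^{-cL}\le\delta/2$. The hypotheses give $d^{3/2}\ge KRd\ge8K^4$ and $(Rd)^{1/3}\ge K^{2/3}R$. For large $K$ we therefore have $n\ge d/(2L)$ and
$$k\ge\tfrac12\big(Rd/(2L)\big)^{1/3}\ge\max\{2,4\kappa R\},\qquad \varepsilon k\ge\tfrac12K(2L)^{-1/3}.$$
So the proposition applies, and its second error term is at most $\delta/2$ once $K$ is large.

*All classifiers.* Here $\varepsilon d\ge K$ and $d\ge2K$, so Proposition 2 gives the result for large $K$. ∎

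### A.3 Proofs from Section 4

Every hyperplane section of the unit cube has volume at most $\sqrt2$ [22]. For uniform $x$, the density of $s(x)$ is therefore at most $\sqrt{2/d}$.

#### A.3.1 Proof of Lemma 3

Let $T_0$ be the distance to $F_0$, so that $\Pr[r<T_0\le R]\ge1-\delta$.

In the group with reach $r$, exactly the qualified candidates can reach $\{s(y)\ge\tau'+r\}$. An error on this group therefore requires $T_0\le r$, which has probability at most $\delta$.

In the group with reach $R$, a qualified candidate with $r<T_0\le R$ can reach a point $y\in F_0$ with $s(y)=s(x)+T_0>\tau+r$. So false negatives have probability at most $\delta$. Every accepted member of this group has $s(x)\ge\tau+r-R=\tau-\varepsilon R$. So false positives have probability at most $\varepsilon R\sqrt{2/d}$.

Finite unions and intersections of closed monotone regions are closed and monotone. ∎

#### A.3.2 Proof of Corollary 1

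In case (a), convergence to zero follows from Theorem 2 and Lemma 3. Conversely, a point between the thresholds is classified correctly in both groups only if it is accepted in $A$ and rejected in $B$. The two groups' error probabilities thus sum to at least $\mu-D(F)-o(1)$, and Theorem 1 applies.

In case (b), such a point would have to be accepted in $B$ and rejected in $A$. This is impossible because $A$ has the larger reach. ∎

#### A.3.3 Proof of Theorem 3

Write $\varepsilon=1-\beta$ and $R=1/\beta$.

**Upper bounds.** Rejecting everyone gives the upper bound in (a).

For (b) and (c), apply Lemma 3 with $r=1$, $\tau=\tau_B$ and $\tau'=\tau_A$, taking $\varepsilon=o(1)$. A member of $B$ moves only if $\tau_B-\varepsilon R\le s(x)<\tau_A+1$. This event has probability $\mu+o(1)$, and her move has length at most $R=1+o(1)$. The penalty is therefore at most
$$(1+o(1))\lambda\mu\varepsilon+C\delta .$$

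For (b), use Proposition 3 with $L=\lceil C_1\ln d\rceil$ and $\varepsilon=C_2d^{-1/3}\ln^{4/3}d$. Then $k$ has order $(d/\ln d)^{1/3}$. Choosing first $C_1$ and then $C_2$ large gives $\delta=O(1/d)$.

For (c), use Proposition 2 with $\varepsilon=(\ln d+\ln\ln d)/d$, which also gives $\delta=O(1/d)$.

**Lower bounds.** Fix a strategy with penalty $\Pi$. Let $\mathrm{err}\le C\Pi$ be the sum of the two groups' error probabilities. Let $H$ be the set of $x$ with $\tau_B\le s(x)<\tau_A$ that are classified correctly in both groups. Then
$$\Pr[H]\ge\mu-\mathrm{err}-o(1).$$
On $H$, a member of $B$ is accepted and a member of $A$ is not. So the member of $B$ moves a distance greater than $1$, and
$$\Pi\ge\lambda\varepsilon\Pr[H]. \tag{7}$$

We may assume that $\Pi$ is below a sufficiently small constant, since otherwise all the lower bounds hold. For large $d$ we then have $\Pr[H]\ge3\mu/4$. This forces $\varepsilon>0$, and (7) gives $\varepsilon\le1/2$, so $R\le2$. The disparity is at least $\Pr[H]$, so Theorem 1 gives $\varepsilon\ge c/\Lambda$. By (7), $\Pi\ge c/\Lambda$. This proves the lower bounds in (a) and (b).

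For (c), we may assume $\Pi=O((\ln d)/d)$. Consider the closed region
$$F'=\{y\in F:s(y)\le\tau_A-1\}.$$
A member of $A$ who can reach $F'$ is a false positive under $F$. So $F'$ accepts at most an $\mathrm{err}$ fraction of $A$. A member of $B$ in $H$ with $s(x)\le\tau_A-3$ can reach $F'$, because $R\le2$. So $F'$ accepts at least a fraction $\Pr[H]-3\sqrt{2/d}\ge\mu/2$ of $B$.

Applying Proposition 1 to $F'$, with the groups exchanged and $\kappa=1$, yields
$$(1-\varepsilon)^d\,\frac\mu2\le\mathrm{err}=O\Big(\frac{\ln d}d\Big).$$
Taking logarithms gives $\varepsilon\ge(1-o(1))(\ln d)/d$. Since $\Pr[H]\ge\mu-o(1)$, inequality (7) gives $\Pi\ge(1-o(1))\lambda\mu(\ln d)/d$.

Finally, if $\Pi=(1+o(1))\lambda\mu(\ln d)/d$, then (7) also gives $\varepsilon\le(1+o(1))(\ln d)/d$. This determines the subsidy. ∎
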